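# Adaptive Probing for the Minimum: An Approximation Scheme with $(1+\epsilon)k$ Probes, and Hardness with $k$

Claude

*Autonomous unpublished manuscript*

**Abstract**

We are given independent non-negative random variables with explicit finite distributions. We may observe $k$ of them, one after another, and we want the smallest observed value to be small in expectation. Goel, Guha and Munagala solved the non-adaptive problem approximately by enlarging the budget, and asked about adaptive policies. The best published answer loses a factor $4$ in value and a factor $O(\log\log M)$ in budget, for values in $\{0,\dots,M\}$.

We show that when probes have equal cost, both factors can be made arbitrarily close to $1$. For every fixed $\epsilon>0$, a polynomial-time policy with $(1+\epsilon)k$ probes comes within a factor $1+\epsilon$ of the best adaptive policy with $k$ probes. Extra probes are necessary. Without them, the optimum is PSPACE-hard to approximate within $2^{N^{1-\alpha}}$, where $N$ is the input length and $\alpha>0$ is any constant, even for two-point distributions.

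## 1 Introduction

A system that must commit to one route, server or query plan can often measure a few candidates first. Past data supplies a distribution for each candidate, and a measurement reveals its present value. Goel, Guha and Munagala [4] formalized the choice of measurements as the MINIMUM-ELEMENT problem. They fix the set to be measured in advance. We study the version they left open, in which each measurement may depend on the earlier ones.

**Problem 1.** *The input is an integer $k$ and the distributions of independent non-negative random variables $X_1,\dots,X_n$, each listed as finitely many rational values and probabilities. A policy probes at most $k$ distinct variables, seeing each outcome before it chooses the next. Its value is the expected minimum of the outcomes. Find a policy of least value.*

Write $\mathrm{OPT}_k$ for this least value and $N$ for the input length in bits. A policy is *polynomial-time* if each probe is computed in polynomial time from the input and the outcomes so far.

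The corresponding maximization problem, PROBEMAX, has an approximation scheme [2]. The next example shows why that scheme does not solve Problem 1.

**Example 1.1.** *Let $k=2$ and $M=\delta^{-3}$. Each of $X_1,X_2$ equals $M$ with probability $\delta^2$ and $1$ otherwise. The variable $X_3$ equals $M$ with probability $\delta$ and $0$ otherwise. Every fixed pair has expected minimum between $1$ and $3$. Now probe $X_1$, followed by $X_3$ if $X_1=1$ and by $X_2$ otherwise. This policy has value at most $3\delta$. For the objective $\max_i(M-X_i)$, all these policies are within a factor $1-O(\delta^3)$ of each other.*

Thus a good policy has to act correctly on branches of very small probability. An optimal policy may have exponentially many such branches.

### 1.1 Results

Our main result is an approximation scheme.

**Theorem 1.2.** *For every fixed $\epsilon>0$, Problem 1 has a polynomial-time policy that makes at most $(1+\epsilon)k$ probes on every realization and has value at most $(1+\epsilon)\mathrm{OPT}_k$.*

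There is no assumption on the range or shape of the distributions. With no extra probes the situation is entirely different.

**Theorem 1.3.** *For every fixed $\alpha\in(0,1)$, approximating $\mathrm{OPT}_k$ within a factor $2^{N^{1-\alpha}}$ is PSPACE-hard. Unless P = PSPACE, no deterministic polynomial-time policy with $k$ probes achieves this factor. Both statements hold when every variable takes two values, the larger of which is common to all variables.*

We prove Theorem 1.3 in Section 3. Theorem 1.2 combines two algorithms.

1. For $k$ above a constant multiple of $\log\log N$, Section 4 gives a greedy descent that any policy can afford to run first. The descent either finishes the job or leaves an instance on which an additive approximation suffices.
2. For smaller $k$, Section 5 shows that with one extra probe, some near-optimal policy uses few distinct variables over all its branches. Hashing then finds a $(1+\epsilon)$-approximate policy with $k+1$ probes in time $(k\log N/\epsilon)^{O(k^2)}N^{O(1)}$.

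Both analyses fix a threshold and condition on all variables exceeding it. The histories on which our policy falls behind are then unlikely enough to pay for the loss.

### 1.2 Related Work

Goel, Guha and Munagala [4] allow arbitrary probing costs. For values in $\{0,\dots,M\}$, they come within $1+\epsilon$ of the best *non-adaptive* solution with a budget factor $O(\log\log M+\log(1/\epsilon))$. They also prove that the non-adaptive problem is NP-hard to approximate within the original budget. Our Lemma 3.1 uses their device of writing values and probabilities as powers of one large number.

The closest work is that of Wang, Gupta and Williams [9]. They observe that adaptivity can help by an unbounded factor, and give an adaptive $4$-approximation with budget factor $O(\log\log M)$. Their result covers arbitrary costs, while ours requires equal costs. Their policy is a binary search over values, with a full budget spent on each test. Section 4 also opens with a binary search, but it searches over hazard rates and spends one probe per test. The phases that follow resemble Weitzman's index rule [10].

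Fu, Li and Xu [2] gave the approximation scheme for adaptive PROBEMAX, which we use as a subroutine. Segev and Singla [6] improved its running time. Both papers leave the hardness of the exact adaptive problem open. Replacing each $X_i$ by $M-X_i$ in Theorem 1.3 shows that it is PSPACE-hard even when each variable has a single non-zero value. Other hardness results for adaptive policies concern online matching [5, 8] and Pandora's box with nonobligatory inspection [3]. The hashing in Section 5 is the color-coding method of Alon, Yuster and Zwick [1].

## 2 Preliminaries

Let $a_1<\dots<a_m$ be the possible values. Put $a_0=0$ and $l_t=a_{t+1}-a_t$. Outside Section 3 we name outcomes by their indices, so $X_i>t$ means that the value exceeds $a_t$. A policy that probes the random set $S$ has value
$$\sum_{t=0}^{m-1} l_t\,\Pr\Big[\min_{i\in S}X_i>t\Big].$$
We may assume that $k\le n$, and that the optimal policy is deterministic and makes exactly $k$ probes. Dynamic programming over the probed set and the current minimum finds it in time $\min(2^n,n^k)N^{O(1)}$.

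**Some Notation.** The *hazard* of $X_i$ at level $t$ is $h_i(t)=-\ln\Pr[X_i>t]$. It is non-decreasing in $t$, with $h_i(0)=0$ and $h_i(m)=\infty$. Let $h_S(t)=\sum_{i\in S}h_i(t)$, and let $G(t)$ be the sum of the $k$ largest hazards at level $t$. For $r>0$ define
$$\tau_i(r)=\min\{t:h_i(t)\ge r\}.$$

For the algorithms we may assume
$$h_i(t)\le L:=4N\qquad\text{for all } i \text{ and all } t<m. \tag{1}$$
Indeed, if some variable is identically zero we probe it and stop. Otherwise $\mathrm{OPT}_k\ge 2^{-N}$, while $a_m\le 2^N$. Modify each variable by replacing it with $a_m$ with probability $2^{-4N}$. This increases $\mathrm{OPT}_k$ by a factor at most $1+2^{-N}$. The value of any policy on the original instance is at most $(1-2^{-4N})^{-n}$ times its value on the modified one. Both factors are $1+O(\epsilon)$ unless $\epsilon<2^{-N}$, in which case the exact algorithm takes time $N^{O(1)}/\epsilon$.

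For $t<m$, let $\Pr_t$ and $\mathbf E_t$ refer to the product distribution in which every variable is conditioned on $X_i>t$.

**Lemma 2.1.** *Let a policy probe the set $S$, and let $\mathcal A$ be an event determined by its history. Then*
$$\Pr\Big[\mathcal A\text{ and }\min_{i\in S}X_i>t\Big]=\mathbf E_t\big[e^{-h_S(t)}\mathbf 1_{\mathcal A}\big].$$
*In particular, $\mathrm{OPT}_k\ge\sum_t l_te^{-G(t)}$.*

*Proof.* Consider a complete history whose outcomes all exceed $t$. Its probability is its $\Pr_t$-probability times $\prod_{i\in S}\Pr[X_i>t]$. Sum over these histories. The last claim follows because $h_S(t)\le G(t)$ when $|S|\le k$. $\square$

We also use the following immediate fact:
$$\text{if } h_i(t)<r \text{ for all } i\notin S,\text{ then } G(t)-h_S(t)\le kr. \tag{2}$$

## 3 PSPACE-Hardness

The notation of this section is local to it, and the later sections do not depend on it.

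### 3.1 The Offer Game

An *offer game* has a horizon $k$, a fee $\rho>0$, and at least $k$ items. Item $i$ has a *level* $\lambda_i$, possibly $-\infty$, and a *gain* $\gamma_i\ge0$. The player starts at time $0$ with wealth $W_0$ and a debt $D_0$ that exceeds every level. In each of $k$ steps he offers an unused item $i$, and Nature responds in one of two ways.

- If she *accepts*, the debt $D$ becomes $\min(D,\lambda_i)$ and the wealth $W$ becomes $W-\rho$.
- If she *refuses*, the wealth becomes $W+\gamma_i$.

The player wins if $W\ge D$ at time $k$.

**Lemma 3.1.** *Take a game with integer data and an integer $q\ge2$. Let $X_i=q^{D_0}$ with probability $q^{-\rho-\gamma_i}$, and $X_i=q^{\lambda_i}$ otherwise. Put $\theta=q^{W_0-k\rho}$. A winning strategy for the player is a policy of value at most $2^k\theta$. Every other deterministic strategy has value at least $2^{-k}q\theta$.*

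*Proof.* Identify the high outcome with refusal. A play ending in $(D,W)$ has minimum $q^D$, and $W=W_0-k\rho+\sum_{i\text{ refused}}(\rho+\gamma_i)$. Each acceptance has probability at least $1/2$. So the play contributes between $2^{-k}\theta q^{D-W}$ and $\theta q^{D-W}$ to the value. There are $2^k$ plays, and a lost play has $D-W\ge1$. $\square$

We reduce from the following *cover game*. Sets $T_1,\dots,T_s\subseteq\{1,\dots,u\}$ are considered in order. Each belongs to the player or to Nature, and its owner *takes* or *skips* it. The player wins if the sets taken partition $\{1,\dots,u\}$.

This game encodes quantified CNF formulas, whose evaluation is PSPACE-complete [7]. Use one element for each variable, clause and literal occurrence. For each variable $x$, in quantifier order, list two sets. The first consists of $x$ and the occurrences of $\neg x$, and belongs to Nature exactly when $x$ is universal. The second consists of $x$ and the occurrences of $x$, and belongs to the player. At the end, give the player the sets $\{C,o\}$ and $\{o\}$ for each occurrence $o$ in a clause $C$. The choices of first sets define a truth assignment, and they extend to a partition exactly when it satisfies the formula. We append an empty set, so that $T_s$ belongs to Nature.

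### 3.2 The Construction

The offer game will force the player to follow a script. His wealth acts as an address, which determines the items he can safely offer. Taking a set uses up one item, called a cell, for each of its elements.

**Stages.** Each $T_v$ gets a *block* of stages. The block has a *jump stage*, then a *cell stage* and another jump stage for each $e\in T_v$, and finally a *merge stage*. Every jump stage has a rank $R$, and we insert $R$ *plain stages* directly after it.

The ranks are the distinct integers $4,5,\dots$. Earlier blocks get larger ranks. Within a block the ranks decrease, except that in a block of the player the first jump stage gets the least rank of that block.

Number the stages $0,\dots,Z$. Let $c'$ denote the merge stage of the block containing stage $c$. Put
$$d_v=2|T_v|+\sum_{\text{jump stages of block }v}(R+2),\qquad z=1+\max_v d_v,$$
$$k=(s-1)(z+2)+z,\qquad \Delta=k(z+u)+1,\qquad \rho=2(z+2u)+(2Z+1)\Delta .$$

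**Low items.** A low item with *address* $p$ has level $p-\rho$.

| item | address | gain | copies |
|---|---|---|---|
| filler | $-\infty$ | $0$ | $k$ |
| crawler | $1$ | $1$ | $k$ |
| launcher | $z$ | $2\rho+1-z$ | $k$ |
| cell $e$, for $1\le e\le u$ | $z+e$ | $2\rho+e+\frac1{u+1}$ | $1$ |

*Nominal* gains and the nominal wealth $\hat W$ omit the terms $\frac1{u+1}$. Thus $\hat W\le W<\hat W+1$. Nominal gains of low items increase strictly with the address.

**High items.** Their levels are numbers $D_c$ defined below. Each stage $c<Z$ has a *clock* $C_c$, in $k$ copies, with level $D_{c+1}$ and gain $g_c$.

Each jump stage $c$ has a *jump item*. If $c$ begins a block of the player, the jump item is $C_{c'}$. Otherwise it is a new single item $S_c$ of level $D_{c'}$. For a stage of rank $R$, the jump item has gain $R\rho+p'-p$, where:

- $p=1$ if $c$ begins its block, and $p=z+2e$ if $c$ follows the cell stage of $e$;
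- $p'=z+e'$ if the next cell stage of the block is that of $e'$, and $p'=d_v$ if there is none.

In the list $C_0,S_0,C_1,S_1,\dots$ (omitting the $S_c$ that do not exist), the jump items appear in decreasing order of rank. Their gains differ by at least $(2Z+1)\Delta$. We can therefore give the other clocks polynomially bounded integer gains so that *gains fall by at least $\Delta$ at each step of the list and are all at least $3\rho$*.

**Scripts.** The script of a stage is a prefix followed by its own clock, repeated until time $k$. The prefix is:

- empty for a plain stage;
- the jump item for a jump stage;
- the cell for a cell stage;
- $z-1$ crawlers and a launcher for a merge stage. In stage $Z$, time runs out after the crawlers.

Each stage has an entry time and an entry wealth. Let $w_c(t)$ be the nominal wealth at time $t$ if the script of $c$ is refused throughout. Stage $0$ is entered at time $0$ with wealth $W_0=\rho+1$. A merge stage is entered one step after the first stage of its block, with wealth $1$. Any other stage $c+1$ is entered at the time and nominal wealth reached when the prefix of $c$ is refused and the first copy of $C_c$ is accepted. Finally,
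$$D_c=w_c(k)\quad(c<Z),\qquad D_Z=w_Z(k)+\tfrac{u}{u+1}.$$

These definitions have the following consequences. Block $v$ begins at time $t_v=(v-1)(z+2)$. A jump stage is entered with wealth $\rho+p$. Refusal of its jump item and acceptance of $R+1$ clocks bring the wealth to $p'$. Whenever a script calls for a low item, $w_c(t)$ is that item's address.

Passing through all of block $v$ in this way reaches its merge stage at time $t_v+d_v$ with wealth $d_v$. This equals $w_{c'}(t_v+d_v)$, so the two routes into the merge stage agree.

All nominal gains in the script of $c+1$ are at most $g_c-\Delta$. Hence, if the script of $c$ offers $C_c$ for the $(j+1)$-st time at time $t$, then
$$w_c(t)-\rho\ \ge\ w_{c+1}(t+1)+j\Delta,\qquad\text{with equality for } j=0. \tag{3}$$
In particular $D_0>D_1>\dots>D_Z>0$.

### 3.3 Analysis

A position is *on script* at stage $c$ if $\hat W=w_c(t)$, the script has not passed its first $C_c$, and the used cells are those of the cell stages traversed so far. Each proof below maintains further conditions on the debt and the items $S_j$. Moving from the start of a block directly to its merge stage represents skipping the set. Refusal of the block's first jump item represents taking it.

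**Lemma 3.2.** *If the player wins the cover game, he wins the offer game.*

*Proof.* Once $W\ge D$, the player wins by offering fillers. So if he offers a low item of address at most $W$, acceptance makes him win. We may assume such offers are refused.

Call him *ahead* on stage $c$, at a time $t$ no earlier than its entry time, if $D\le D_c$, the items $S_j$ still to come in this and later scripts are unused, and
$$W\ge w_c(t)+(k-t)(z+u)+1 .$$
A surplus of $\Delta$ over $w_c(t)$ satisfies this inequality. A player who is ahead offers the scripted item, using a launcher in place of any cell.

- Refusal keeps him ahead, since the substitution costs at most $z+u$.
- Acceptance of $C_c$ puts him ahead on $c+1$, by (3).
- Acceptance of a jump item puts him ahead on $c'$, because $w_c(t)-\rho=p\ge w_{c'}(t+1)$.

At time $k$ he has won.

Now let the player be on script, with $D=D_c$ and the coming $S_j$ unused. He follows a winning strategy for the cover game, so no cell is needed twice. He acts as follows.

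- *A low item is scripted.* He offers it and stays on script.
- *The clock $C_c$ is scripted.* He offers copies until one is accepted. If none is, he ends with $W\ge D_c$. If the first is, he is on script at $c+1$. Otherwise he is ahead by (3).
- *A jump that does not begin its block $v$.* He offers $S_c$, and refusal keeps him on script. After acceptance his wealth exceeds $z$, and he offers a launcher. He then has $W\ge2\rho$ at a time $t\le t_v+z$, when $w_{c'}(t)\le z$. So he is ahead on $c'$.
- *The start of a block of Nature.* He offers $S_c$. Both responses leave him on script.
- *The start of his own block, when he wants to skip.* He offers $C_{c'-1}$. Acceptance puts him on script at $c'$. Refusal puts him ahead on $c$, since $g_{c'-1}\ge g_{c'}+\Delta$.
- *The start of his own block, when he wants to take.* He offers $C_{c'}$, and refusal keeps him on script. After acceptance the debt is $D_{c'+1}$. He offers $z-1$ crawlers, a launcher and a filler. This brings him to the entry time of $c'+1$ with $W\ge2\rho+1$, so he is ahead.

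If he stays on script to the end, all $u$ cells have been refused and $W=D_Z$. $\square$

**Lemma 3.3.** *If Nature wins the cover game, she wins the offer game.*

*Proof.* Suppose $W\le0$ and $W<D$. Nature then refuses fillers and accepts everything else. All other levels are at least $1-\rho$, so both inequalities persist and she wins. This gives the following rule.

$(*)$ *If $\hat W<\rho$ and $D>0$, the player must offer a low item of address at most $\hat W$.*

Indeed, accepting any other offer leads to $W\le0$ and $W<D$.

Call an item *live* for $c$ if it is unused and its level is below $D_c$. At stage $c$, Nature maintains that $D\ge D_c$ and that no $S_j$ with $j<c$ is live. Live items are then low, or appear no earlier than $C_c$ in the list. Her *default response* is to refuse live items and accept the others, which preserves these conditions.

Call the player *behind* on $c$ if these conditions hold, the time $t$ is later than the entry time, and $\hat W\le w_c(t)-1$. The scripted item is then low or $C_c$. If it is low, $(*)$ forces an offer of smaller nominal gain, which Nature refuses. If it is $C_c$, the default response yields at most $g_c$. So he stays behind, ends with $W<w_c(k)\le D$, and loses.

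On script, Nature follows a winning strategy for the cover game and responds as follows.

- *A low item is scripted.* She refuses it. Any other offer loses by $(*)$, or is refused and leaves the player behind. In particular he loses if the scripted cell is already used.
- *The clock $C_c$ is scripted.* She accepts it, and play is on script at $c+1$. The default response to any other offer leaves him behind.
- *The start of a block of the player.* She accepts any item of level at least $D_{c'}$ and regards the set as skipped. Play is then on script at $c'$, and no $S_j$ with $j<c'$ is live for $c'$. She refuses $C_{c'}$ and regards the set as taken. Every other item has smaller gain than $C_{c'}$, and refusing it leaves him behind.
- *The item $S_c$ is scripted.* She refuses it, unless it begins a block that she wants to skip, in which case she accepts. The default response to any offer other than $S_c$ or $C_c$ leaves him behind.

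It remains to handle an offer of $C_c$ in the last case. Let $\sigma$ be the gain of $S_c$. Nature accepts, so $\hat W=p<\rho$. By $(*)$ the next offer is low, and she refuses it. It is now the entry time of the plain stage $c+1$, whose entry wealth is $p+\sigma$, while $\hat W\le p+2\rho+u$.

From here she uses the default response for $c+1$. Every live item has gain at most $g_{c+1}$, except for the single item $S_c$. The final nominal wealth is therefore at most
$$D_{c+1}+(2\rho+u-\sigma)+(\sigma-g_{c+1})\le D_{c+1}-1,$$
and the player loses.

If he stays on script until time $k$, the sets taken are disjoint. They must then miss an element, so $W<D_Z\le D$. $\square$

*Proof of Theorem 1.3.* Multiply levels, gains, debt, wealth and fee by $u+1$ to make them integers. All are polynomially bounded in the size $n_0$ of the formula. Apply Lemma 3.1 with $q=2^\ell$, so that $N\le\ell\cdot n_0^{O(1)}$. For a sufficiently large polynomial $\ell$, the gap $2^{\ell-2k}$ exceeds the square of $2^{N^{1-\alpha}}$. This proves the first statement.

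For the second, take a quantified formula $\varphi$. Reduce from a prenex CNF form of the true formula $\exists b\,[(b\wedge\varphi)\vee(\neg b\wedge\neg\varphi)]$, with $b$ quantified first. A policy achieving the stated factor is a winning strategy, by Lemma 3.1. By the proof of Lemma 3.3, its first offer must represent a winning choice for $T_1$. That offer reveals $b$, and hence the truth of $\varphi$. $\square$

## 4 The Descent Algorithm

**Theorem 4.1.** *Let $\epsilon\le1/8$ be a fixed power of $1/2$. There is a constant $K_\epsilon$ such that, whenever $k\ge K_\epsilon\log\log N$, a polynomial-time policy with at most $(1+7\epsilon)k$ probes has value at most $(1+O(\epsilon))\mathrm{OPT}_k$.*

We use one published result.

**Proposition 4.2 (Fu, Li and Xu [2, Theorem 1.2]).** *For every fixed $\delta>0$ there is a polynomial-time algorithm with the following guarantee. Given independent non-negative discrete random variables and a bound on the number of probes, it finds an adaptive policy whose expected maximum is at least $1-\delta$ times that of the best adaptive policy.*

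Let $k'=\lceil(1+6\epsilon)k\rceil$. We assume $n>k'$, since otherwise we probe everything.

**Rates and phases.** A *rate* is a number $2^a(1+b\epsilon)\ln2$, with integers $a$ and $0\le b<1/\epsilon$. It is *principal* if $b=0$. Consecutive rates have ratio between $1+\epsilon/2$ and $1+\epsilon$. For the rates we use, deciding whether $h_i(t)\ge r$ is a comparison of rationals of polynomial length.

Let $x$ denote the current minimum, initially $m$. The *phase of rate $r$* repeatedly probes the unprobed variable with least $\tau_i(r)$, as long as this number is below $x$. A probe *succeeds* if $X_i\le\tau_i(r)$. A success ends the phase. Once the phase is complete,
$$h_i(t)<r\qquad\text{for every unprobed } i \text{ and every } t<x. \tag{4}$$

**Tests.** For a principal rate $r$, let $F(r)$ consist of $k$ variables with least $\tau_i(r)$, and let $b(r)$ be the largest of these $k$ numbers. Let $j(r)$ be a member of $F(r)$ with the largest $\tau_j(r/2)$. The *test of $r$* probes $j(r)$, unless its outcome is already known, and *passes* if $X_{j(r)}\le b(r)$. If $r>L$ then $b(r)=m$, so the test always passes.

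**Constants.** Put $\Gamma=4/\epsilon$, $J=2/\epsilon$ and
$$\kappa=\prod_{g\ge0}\big(1-(1-\epsilon)(1+\epsilon/2)^{-g}\big)^{-1}<\infty .$$
Choose a principal rate $A$, depending only on $\epsilon$, so large that
$$\sum_{g\ge0}e^{-2^gA/4}\le\epsilon,\qquad \kappa\sum_{g\ge0}e^{-\epsilon A(1+\epsilon/2)^g}\le\epsilon,\qquad \kappa Je^{-\epsilon A/4}\le\epsilon. \tag{5}$$
The *checkpoints* are the principal rates $\rho_0>\dots>\rho_J$ defined by $\rho_{j+1}=\rho_j/\Gamma$ and $A\le k\rho_J<2A$. For large $K_\epsilon$ we have $\rho_0\le A$. The algorithm is given in Figure 1.

> **DESCENT**
>
> 1. Binary search over the principal rates from $A$ up to the first one that is at least $A$ and exceeds $L$. Find a rate $r^*$ whose test passes, such that either $r^*=A$ or the test of $r^*/2$ fails.
> 2. Run the phases of all rates in decreasing order, starting at $r^*$, until one of the following happens.
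>    - **(a)** $r^*>A$, and a phase of rate at most $r^*/(8k)$ is complete. Halt.
>    - **(b)** A total of $k'$ probes have been made. Halt.
>    - **(c)** For some $0\le j<J$, phase $\rho_{j+1}$ is complete, and at most $\epsilon k$ probes were made since phase $\rho_j$ ended. Go to Step 3.
> 3. Spend the rest of the $k'$ probes using Proposition 4.2. The reward of a variable is the amount by which it would lower the current minimum.

*Figure 1: The algorithm for large $k$.*

Step 2 never goes below the rate $\rho_J$. Otherwise it would have made more than $J\epsilon k=2k\ge k'$ probes. Hence there are $O(\epsilon^{-1}\log k)$ phases. For large $K_\epsilon$, it follows that Step 1 makes at most $\epsilon k$ probes and Step 2 has at most $\epsilon k$ successes. Since $x\le b(r^*)$ after Step 1, the first phase probes only members of $F(r^*)$. So (b) does not occur in the first phase.

Fix a level $t<m$. For a rate $r$, define the *shortfall*
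$$\Phi_r=\sum_i\big(r-h_i(t)\big)^+,$$
where the sum is over the unsuccessful probes in all phases of rate at least $r$.

**Lemma 4.3.** $\mathbf E_t\big[e^{(1-\epsilon)\Phi_r}\big]\le\kappa$.

*Proof.* Let $W_s$ be the sum of $(s-h_i(t))^+$ over the unsuccessful probes in the phase of rate $s$. It is zero if that phase is not run. Under $\Pr_t$, a probe of $i$ in this phase is unsuccessful with probability at most $e^{-(s-h_i(t))^+}$. So the exponential of the running sum, set to zero after a success, is a non-negative supermartingale.

By the maximal inequality, $\Pr_t[W_s\ge w]\le e^{-w}$ given any earlier history. Thus the conditional expectation of $e^{\lambda W_s}$ is at most $1/(1-\lambda)$ for $0\le\lambda<1$.

For $s\ge r$ we have $(r-h)^+\le(r/s)(s-h)^+$, so $\Phi_r\le\sum_{s\ge r}(r/s)W_s$. Apply the conditional bound to each phase, with $\lambda=(1-\epsilon)r/s$. $\square$

Let $\pi$ be an optimal policy with $k$ probes. For the analysis, define a *comparison policy* by changing Step 3. It runs $\pi$ from the beginning, reusing known outcomes, until $\pi$ ends or $k'$ probes have been made in total.

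**Lemma 4.4.** *The comparison policy has value at most $(1+3\epsilon)\mathrm{OPT}_k$.*

*Proof.* Let $S$ and $S^*$ be the sets probed by the comparison policy and by $\pi$ on the same realization. Fix $t$ and omit it from $h$ and $G$. Let $\mathcal B$ be the event $h_S<h_{S^*}$. We show that
$$\mathbf E_t\big[e^{G-h_S}\mathbf 1_{\mathcal B}\big]\le3\epsilon. \tag{6}$$
This gives $\mathbf E_t[e^{-h_S}]\le\mathbf E_t[e^{-h_{S^*}}]+3\epsilon e^{-G}$, and the lemma follows from Lemma 2.1.

Under $\Pr_t$ we always have $t<x$, so (4) applies. We split (6) according to how Step 2 ends.

**Case (a).** The test of $r=r^*/2\ge A$ failed. All variables outside $S$ have hazard below $r/(4k)$, so $G-h_S\le r/4$ by (2).

Suppose $h_{j(r)}\ge r/2$. By the choice of $j(r)$, all $k$ members of $F(r)$ have hazard at least $r/2$. Then $S$ contains the $k$ largest hazards, and $\mathcal B$ does not occur.

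If instead $h_{j(r)}<r/2$, the test of $r$ fails with $\Pr_t$-probability at most $e^{-r/2}$. Summing over principal $r\ge A$, this case contributes at most $\sum_r e^{-r/4}\le\epsilon$.

**Case (b).** Let the last probe be in the phase of rate $r\ge\rho_J$. The preceding phase is complete, and has rate $r'\le(1+\epsilon)r$. By (4),
$$G\le kr'+\sum_{i\in S}(h_i-r')^+ .$$
Step 2 made at least $(1+4\epsilon)k$ unsuccessful probes. Therefore
$$h_S=\sum_{i\in S}(h_i-r')^++\sum_{i\in S}\min(h_i,r')\ \ge\ \sum_{i\in S}(h_i-r')^++(1+4\epsilon)kr-\Phi_r .$$
Since $\Phi_r\le2kr$, we get
$$G-h_S\le\Phi_r-3\epsilon kr\le(1-\epsilon)\Phi_r-\epsilon kr .$$
By Lemma 4.3 and (5), this case contributes at most $\kappa\sum_{r\ge\rho_J}e^{-\epsilon kr}\le\epsilon$.

**Case (c).** Let $r=\rho_j$, and let $S_0$ be the set probed in Steps 1 and 2. All variables outside $S_0$ have hazard below $r/\Gamma$. Hence $G-h_S\le\epsilon kr/4$.

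We claim that $\mathcal B$ implies $\Phi_r>\epsilon kr$. Suppose that $\Phi_r\le\epsilon kr$. Then at most $5\epsilon k\le k'-k$ members of $S_0$ have hazard below $r/2$. Indeed, Step 1, the successes, and the probes after phase $\rho_j$ each account for at most $\epsilon k$ of them. Every other one adds more than $r/2$ to $\Phi_r$.

If the simulation of $\pi$ ends, then $S\supseteq S^*$. Otherwise $|S|=k'$. In that event $S\setminus S^*$ is a subset of $S_0$ of size $|S^*\setminus S|+k'-k$, so it has at least $|S^*\setminus S|$ members of hazard at least $r/2$. Every member of $S^*\setminus S$ has hazard below $r/\Gamma\le r/2$. Either way $h_S\ge h_{S^*}$, which proves the claim.

Lemma 4.3 gives $\Pr_t[\Phi_r>\epsilon kr]\le\kappa e^{-\epsilon kr/2}$. Summing over $j$, this case contributes at most $\kappa Je^{-\epsilon A/4}\le\epsilon$. This proves (6). $\square$

*Proof of Theorem 4.1.* Condition on a history that reaches Step 3. Let $v$ be the value of the best continuation with the remaining probes. By (4), every unprobed variable has $h_i(x-1)<\rho_0$. So any continuation leaves the minimum unchanged with probability at least
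$$e^{-k'\rho_0}\ge p:=e^{-4A\Gamma^J}.$$
Hence $v\ge pa_x$, and $p$ depends only on $\epsilon$.

Use Proposition 4.2 with $\delta=\epsilon p$. The resulting continuation has value at most
$$a_x-(1-\delta)(a_x-v)\le v+\delta a_x\le(1+\epsilon)v .$$
The continuation of the comparison policy has value at least $v$. By Lemma 4.4, DESCENT has value at most $(1+\epsilon)(1+3\epsilon)\mathrm{OPT}_k$. $\square$

## 5 Small Budgets

When $k$ is small we cannot afford the binary search. In this range a single extra probe is enough.

**Theorem 5.1.** *For every $k$ and every $0<\epsilon\le1/8$, a policy with at most $k+1$ probes and value at most $(1+O(\epsilon))\mathrm{OPT}_k$ can be found in time $(k\log N/\epsilon)^{O(k^2)}N^{O(1)}$.*

### 5.1 A Policy with Few Variables

**Lemma 5.2.** *Under assumption (1), some policy with at most $k+1$ probes has value at most $(1+3\epsilon)\mathrm{OPT}_k$ and uses at most $B=(k\log N/\epsilon)^{O(k)}$ distinct variables over all its branches.*

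The policy imitates the optimum on rounded outcomes. It records a *loss* for each serious distortion, and tries to repay all losses with its last probe. We need only its existence.

Set
$$\xi=\epsilon/k,\qquad P=32k^3\ln(1/\xi),\qquad \eta=\xi/(2P),\qquad r_g=\eta(1+\eta)^g\quad(g\ge0).$$
Let $w$ be least with $r_w>L$, so that $w=(k\log N/\epsilon)^{O(1)}$. If $n\le(w+1)(k+1)$, the lemma is trivial.

Otherwise, for $0\le g\le w$, let $F_g$ consist of the $(w+1-g)(k+1)$ variables with least $\tau_i(r_g)$, with ties broken by index. Let $b_g$ be the largest of these numbers. Put $b_{-1}=0$, and note that $b_w=m$. Then
$$h_i(t)<r_g\ \text{ if } i\notin F_g,\ t<b_g;\qquad\quad h_i(t)\ge r_g\ \text{ if } i\in F_g,\ t\ge b_g. \tag{7}$$
Also $|F_{g-1}\setminus F_g|\ge k+1$ for $g\ge1$.

**Outcomes.** The *class* of an outcome $x$ of $X_i$ is the least $g\ge0$ with $x\le b_g$. Its *excess* is
$$z=h_i(x-1)-h_i(b_{g-1})\in[0,L].$$
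The outcome is of one of three kinds:

- *light* if $z<P$;
- *heavy* if $P\le z\le8k^2r_g$;
- *exceptional* otherwise.

Class $0$ has no heavy outcomes. Group the light and heavy outcomes of $X_i$ into *buckets* according to class, kind and $\lfloor\log_{1+\eta}(1+z)\rfloor$. Each bucket is an interval of outcomes. There are at most $Q=(k\log N/\epsilon)^{O(1)}$ buckets per variable.

**The policy.** Let $V(U,y)$ be the optimal value when the set $U$ has been used, $k-|U|$ probes remain, and the current minimum is $y$. It is non-negative and non-decreasing in $y$.

Our policy keeps a virtual state $(U,y)$, initially $(\emptyset,m)$. In each of $k$ steps it takes the optimal choice $i$ for that state. It produces a *report* $Y$ and a loss $\ell\ge0$, and moves to $(U\cup\{i\},\min(y,Y))$.

In *normal mode*, where it starts, the policy probes $X_i$.

- For a light outcome, it reports the top of the bucket, with no loss.
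- For a heavy outcome, it reports the top of the bucket, with loss $z/(16k^3)$.
- For an exceptional outcome of class $g$, it reports the outcome exactly, with no loss. It then stays in *mode $g$* for the remaining steps.

In mode $g$ it acts as follows.

- If $i\in F_g$, it probes $X_i$ and reports the outcome exactly, with no loss.
- If $i\notin F_g$ and $g=0$, it probes nothing and reports $m$, with no loss.
- If $i\notin F_g$ and $g\ge1$, it probes an unprobed *substitute* $j\in F_{g-1}\setminus F_g$ and reports $m$. The loss is $r_g+\ln(1/\xi)$ if $X_j\le b_{g-1}$, and $\eta r_g$ otherwise.

Substitutes lie outside $F_g$, so no variable is probed twice. The true minimum never exceeds $y$.

Let $R$ be the total loss after the $k$ steps. If $R>0$, let $\hat R$ be the least $r_g$ that is at least $R$. If $\hat R\le r_w$, the policy makes one final probe, of the unprobed variable with least $\tau_j(\hat R)$.

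**Claim 5.3.** *The final virtual minimum $y$ satisfies $\mathbf E[e^{-R}a_y]\le e^\epsilon\,\mathrm{OPT}_k$.*

*Proof.* We first check that in every step, given the history,
$$\mathbf E\big[e^{-\ell}\mathbf 1_{Y>t}\big]\le e^{\xi}\Pr[X_i>t]\qquad\text{for } 0\le t<y. \tag{8}$$

Consider normal mode. If the outcome $t+1$ is exceptional, then $Y>t$ exactly when $X_i>t$, and (8) holds. Otherwise let $(\alpha,\beta]$ be the bucket containing $t+1$, so that $Y>t$ exactly when $X_i>\alpha$. Put $d=h_i(\beta-1)-h_i(\alpha)$. Then $d\le\eta(1+z)$ for the excess $z$ of any outcome in this bucket, and
$$\Pr[X_i>\alpha]\le e^d\Pr[X_i>t].$$
For a light bucket, $d\le\xi$ and (8) follows. For a heavy bucket, both $d$ and $\ln(1/\xi)$ are at most $z/(32k^3)$. So $e^{-\ell}\le\xi e^{-d}$ on this bucket, and the left side of (8) is at most
$$\xi e^{-d}\Pr[X_i>\alpha]+\Pr[X_i>\beta]\le(1+\xi)\Pr[X_i>t].$$

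In mode $g$, only the case $i\notin F_g$ needs proof. Here $t<y\le b_g$, so $\Pr[X_i>t]\ge e^{-r_g}$ by (7). For $g=0$ this suffices, because $r_0\le\xi$. For $g\ge1$, the substitute exceeds $b_{g-1}$ with probability at most $e^{-r_{g-1}}$. Hence
$$\mathbf E[e^{-\ell}]\le\xi e^{-r_g}+e^{-\eta r_g-r_{g-1}}\le(1+\xi)e^{-r_g}.$$
This proves (8).

By monotonicity, $V(U\cup\{i\},\min(y,Y))$ is a non-negative combination of the indicators $\mathbf 1_{Y>t}$ with $0\le t<y$. So (8) and the optimality of $i$ give
$$\mathbf E\big[e^{-\ell}\,V(U\cup\{i\},\min(y,Y))\big]\le e^\xi\, V(U,y).$$
Apply this to the $k$ steps in turn. $\square$

Call a level $t$ *depleted* if $R>0$ and, after the $k$ steps, no unprobed variable has $h_j(t)\ge\hat R$. Let $S$ be the set probed in those steps.

**Claim 5.4.** $\Pr\big[\,t\text{ is depleted and }\min_{i\in S}X_i>t\,\big]\le\epsilon e^{-G(t)}$.

*Proof.* Consider a history in this event, and let $\ell^*>0$ be its largest loss. Associate with $\ell^*$ the heavy outcome that caused it or, if it came from a substitute, the exceptional outcome that ended normal mode. Let this outcome belong to $X_i$ and have class $g$ and excess $z$. Then $g\ge1$ and $z\ge P$.

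Each of the three formulas for the loss gives $\ell^*\le z/(4k^2)$. Hence $\hat R\le\max(\eta,2k\ell^*)\le z/(2k)$. By (2),
$$G(t)-h_S(t)\le z/2 .$$

Next we show that $t<b_{g-1}$. Suppose otherwise. All outcomes exceed $t$, so $\ell^*$ did not come from a substitute with $X_j\le b_{g-1}$. The other two formulas give $\ell^*\le r_g/(2k)$. Thus $R\le r_g/2\le r_{g-1}$, and so $\hat R\le r_{g-1}$. But $F_{g-1}$ has an unprobed member, and its hazard at $t$ is at least $r_{g-1}$. This contradicts depletion.

It follows that $z\le Z_i:=h_i(X_i-1)-h_i(t)$. Under $\Pr_t$, each newly probed variable satisfies $\Pr_t[Z_i\ge u]\le e^{-u}$ for all $u\ge0$. By Lemma 2.1, the probability in the claim is at most
$$e^{-G(t)}\,\mathbf E_t\Big[\sum_{i\in S}e^{Z_i/2}\mathbf 1_{Z_i\ge P}\Big]\le e^{-G(t)}\cdot 2ke^{-P/2}\le\epsilon e^{-G(t)}.\qquad\square$$

*Proof of Lemma 5.2.* If $R>0$ and $t$ is not depleted, the final probe has hazard at least $R$ at level $t$. So the final minimum exceeds $t$ with probability at most
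$$\mathbf E\big[e^{-R}\mathbf 1_{y>t}\big]+\epsilon e^{-G(t)},$$
by Claim 5.4. Multiply by $l_t$ and sum over $t$. Claim 5.3 and Lemma 2.1 bound the value by $(e^\epsilon+\epsilon)\mathrm{OPT}_k$.

In normal mode the virtual state is determined by the sequence of buckets seen. So at most $kQ^k$ distinct variables are probed in that mode. Every other probe, including the final one, lies in $\bigcup_gF_g$, which has at most $(w+1)^2(k+1)$ members. $\square$

### 5.2 Finding the Policy

*Proof of Theorem 5.1.* For a prime $p$, give variable $i$ the color $i\bmod p$. Call a policy *colorful* if it never probes two variables of the same color on one branch. The best colorful policy with at most $k+1$ probes is found by dynamic programming over the set of used colors and the current minimum. This takes time $p^{O(k)}N^{O(1)}$.

Consider the at most $B$ variables of Lemma 5.2. The product of the pairwise differences of their indices has at most $B^2\log_2n$ prime factors. So one of the first $\lfloor B^2\log_2n\rfloor+1$ primes gives them distinct colors, and makes the policy of that lemma colorful. Try all these primes and keep the best policy found. Each prime is at most $(B\log N)^{O(1)}$, which gives the stated time. $\square$

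*Proof of Theorem 1.2.* Let $\epsilon'$ be a power of $1/2$ that is a sufficiently small constant multiple of $\epsilon$.

- If $k<1/\epsilon$, use the exact dynamic program.
- Otherwise, if $k\ge K_{\epsilon'}\log\log N$, use Theorem 4.1 with $\epsilon'$.
- In the remaining range, use Theorem 5.1 with $\epsilon'$. Here $k+1\le(1+\epsilon)k$, and the running time is $2^{O_\epsilon((\log\log N)^3)}N^{O(1)}$, which is polynomial. $\square$

## 6 Conclusions

With equal probing costs, adaptive MINIMUM-ELEMENT is PSPACE-hard to approximate at the given budget. It has an approximation scheme as soon as the budget grows by any fixed fraction.

Several questions remain. We have not extended the scheme to arbitrary costs, where a single extra probe can cost as much as the whole budget. Its dependence on $\epsilon$ is severe, because Step 3 of DESCENT needs very high accuracy. Finally, one extra probe suffices for small $k$. We do not know whether a constant number of extra probes allows a polynomial-time $(1+\epsilon)$-approximation for all $k$.

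## References

[1] N. Alon, R. Yuster, and U. Zwick. Color-coding. *J. ACM*, 42(4):844–856, 1995.

[2] H. Fu, J. Li, and P. Xu. A PTAS for a class of stochastic dynamic programs. In *Proc. ICALP*, 2018. arXiv:1805.07742.

[3] H. Fu, J. Li, and D. Liu. Pandora box problem with nonobligatory inspection: Hardness and approximation scheme. In *Proc. STOC*, 2023. arXiv:2207.09545.

[4] A. Goel, S. Guha, and K. Munagala. How to probe for an extreme value. *ACM Trans. Algorithms*, 7(1), 2010.

[5] C. Papadimitriou, T. Pollner, A. Saberi, and D. Wajc. Online stochastic max-weight bipartite matching: Beyond prophet inequalities. In *Proc. EC*, 2021.

[6] D. Segev and S. Singla. Efficient approximation schemes for stochastic probing and prophet problems. In *Proc. EC*, 2021. arXiv:2007.13121.

[7] L. J. Stockmeyer and A. R. Meyer. Word problems requiring exponential time. In *Proc. STOC*, pages 1–9, 1973.

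[8] Y. Teng and Z. Yang. Computational hardness of online stochastic matching. arXiv:2611.23157, 2026.

[9] W. Wang, A. Gupta, and J. Williams. Probing to minimize. In *Proc. ITCS*, 2022. arXiv:2111.01955.

[10] M. L. Weitzman. Optimal search for the best alternative. *Econometrica*, 47(3):641–654, 1979.
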